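\documentclass{article}

\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\hw}{\hat{\w}}
\newcommand{\hv}{\hat{\vv}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
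\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\sbr}[1]{\left[#1\right]}
\newcommand{\rbr}[1]{\left(#1\right)}
\newcommand{\cbr}[1]{\left\{#1\right\}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{Too close for comfort: \\
The minimax rate of distillation when the teacher has seen the student's sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A teacher within distance $S$ of the optimal predictor lets a student learn a convex, smooth and non-negative loss at a dimension-free rate governed by $S$, provided that the teacher is independent of the student's sample. We determine the minimax rate, up to absolute constants, when the teacher may depend on that sample. With $n$ examples in dimension $d$ and zero optimal loss, reuse multiplies the rate by $\min\{\sqrt d, n\}$ for general losses and by $\min\{\sqrt d,\log n\}$ for scalar linear predictors. With positive optimal loss, an intermediate $n^{-2/3}$ regime appears. Every student that stays within distance $S$ of the teacher pays $d$ in place of $\sqrt d$. The $\sqrt d$ rate is attained by first corrupting the teacher with Gaussian noise that is $d^{1/4}$ times larger than the teacher's own error.
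\end{abstract}

\section{Introduction}
\label{sec:intro}

In distillation~\citep{Ba14,Hinton15} and in learning using privileged information~\citep{Vapnik09,Lopez16}, a student model is trained with the help of a teacher model. \citet{Wang19} explained the benefit by a reduction of the search space. Suppose that the loss is non-negative, convex and $H$-smooth in the parameters, that the best predictor $\w^*$ in the student's class has expected loss $L(\w^*)=L^*$, and that the teacher $\hv$ satisfies $\norm{\hv-\w^*}\le S$. His Theorem~4 states that empirical risk minimization (ERM) on $n$ examples, regularized toward $\hv$, achieves
\begin{align}\label{e:fresh}
\bbE\sbr{L(\hw)-L(\w^*)}\le \frac{16HS^2}{n}+\sqrt{\frac{16HS^2L^*}{n}} .
\end{align}
The size of the student's class has disappeared from the bound.

The proof of~\eqref{e:fresh} replaces one training example while holding the teacher fixed, so it applies to a teacher that is independent of the student's sample. Yet in the usual form of distillation, which is also the one described in Wang's introduction, the two models are trained on the same examples. The difference matters. Take the square loss, $\x$ uniform on $\{\pm\sqrt d\,\e_j\}_{j\le d}$ and $y=\x^\top\w^*$, so that $H=d$ and $L^*=0$. With $n=\lfloor\frac12 d\log d\rfloor$, some coordinate $j$ is missing from the sample with probability tending to one. The teacher $\w^*+S\e_j$ then fits the sample exactly, and the regularized student (with a class large enough to contain it) returns it unchanged. Its excess risk is $S^2/2$, while the right side of~\eqref{e:fresh} is $\calO(S^2/\log d)$.

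Splitting the sample is no remedy once the teacher has been trained. This leads to our question: \emph{how much is an accurate teacher worth if it has already seen all of the student's data, and how should the student use it?}

\paragraph{Our contributions}
We answer this question up to absolute constants for all $n$, $d$, $H$, $S$ and $L^*$ (Theorem~\ref{thm:main}). We treat both scalar linear predictors and general smooth losses; the latter include linear predictors with many outputs. For $L^*=0$, the worst-case excess risks in units of $HS^2/n$ are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & general losses & linear predictors\\
\hline
independent teacher & $\Theta(1)$ & $\Theta(1)$\\
reuse, student within $S$ of $\hv$ & $\Omega(\min\{d,n\})$ & $\Omega(\min\{d,\log n\})$\\
reuse, best student & $\Theta(\min\{\sqrt d,n\})$ & $\Theta(\min\{\sqrt d,\log n\})$\\
\hline
\end{tabular}
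\end{center}
Three features of the answer stand out. First, no student recovers the dimension-free rate~\eqref{e:fresh}. Second, the penalty is only the square root of the linear dependence on $d$ that is known for worst-case ERM~\citep{Feldman16,Carmon23}. A teacher that may have overfitted in an arbitrary way can still be improved when $n\ll d\ll n^2$. Third, to achieve this the student must leave the reduced search space, even though it knows that this space contains $\w^*$. Our student adds Gaussian noise to the teacher, runs regularized ERM on prefixes of the sample, and averages. For a teacher that uses privileged information, we prove an upper bound in which $d$ is replaced by an effective dimension determined by the canonical correlations.

\paragraph{Notations}
Vectors and matrices are set in bold, $\e_j$ is the $j$-th standard basis vector, $\norm{\cdot}$ is the Euclidean norm, and $a_+=\max\{a,0\}$. Logarithms are natural. The symbols $\calO$, $\Omega$ and $\Theta$ hide absolute constants only. A differentiable $h$ is $H$-smooth if $h(\w')\le h(\w)+\nabla h(\w)^\top(\w'-\w)+\frac H2\norm{\w'-\w}^2$ for all $\w,\w'$. If also $h\ge0$, minimizing over $\w'$ gives the first inequality below, and substituting it back gives the second:
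\begin{align}\label{e:self}
\norm{\nabla h(\w)}^2\le 2Hh(\w),\qquad
\sqrt{h(\w')}\le\sqrt{h(\w)}+\sqrt{H/2}\,\norm{\w'-\w}.
\end{align}
In particular,
\begin{align}\label{e:double}
h(\w')\le 2h(\w)+H\norm{\w'-\w}^2 .
\end{align}

\subsection{A brief review on change of measure}

We use the inequality that underlies PAC-Bayes bounds~\citep{Catoni07}. Let $\Xi$ denote the sample, and let $X(\cc,\Xi)$ be a bounded function with $\bbE\, e^{X(\cc,\Xi)}\le1$ for every fixed vector $\cc$. Now let $\cc$ be random, with conditional law $Q_\Xi$ given the sample, and let $Q$ be any fixed law. The Donsker--Varadhan formula gives $\int X\,dQ_\Xi\le \KL(Q_\Xi\|Q)+\log\int e^X dQ$. By Jensen's inequality the last term has non-positive expectation, so
\begin{align}\label{e:dv}
\bbE\, X(\cc,\Xi)\le \bbE\,\KL(Q_\Xi\|Q).
\end{align}
We also recall that $\KL$ is convex, that it does not increase when the same map is applied to both laws, and that the divergence between $N(\vv,\sigma^2\I)$ and $N(\vv',\sigma^2\I)$ is $\norm{\vv-\vv'}^2/(2\sigma^2)$.

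\section{Learning with a sample-dependent teacher}
\label{sec:setup}

The sample $\Xi=(\xi_1,\dots,\xi_n)$ is i.i.d.\ from an unknown distribution. Each example defines a loss $f(\cdot;\xi):\bbR^d\to[0,\infty)$ that is convex and $H$-smooth, and $L(\w)=\bbE f(\w;\xi)$. We consider two models, and attach a number $M$ to each.
\begin{itemize}
\item In the \emph{general model}, an example can be any such function. We set $M=n$.
\item In the \emph{linear model}, $\xi=(\x,y)$ with $\norm{\x}\le R$, and $f(\w;\xi)=\ell(\w^\top\x,y)$. Here $\ell$ is non-negative, and convex and $\beta$-smooth in its first argument, and $H=\beta R^2$. We set $M=\log n$.
\end{itemize}
The student's class is $\calC=\{\w:\norm{\w}\le B\}$. An \emph{instance} consists of a distribution, a minimizer $\w^*$ of $L$ over $\calC$ with $L(\w^*)\le L^*$, and a teacher. The teacher is a random vector $\hv$, with arbitrary dependence on the sample, such that
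\begin{align}\label{e:agree}
\norm{\hv-\w^*}\le S\qquad\text{almost surely}.
\end{align}
For whitened inputs, $\norm{\hv-\w^*}^2$ is the mean squared difference between the two predictions, which is how \citet{Wang19} measures agreement. We do not assume whitening until Section~\ref{sec:lupi}.

A \emph{student} is a possibly randomized map from $(\Xi,\hv)$ to a point $\hw\in\calC$. It may depend on $n,d,H,S,L^*,B$ and $\ell$. Since the point of~\eqref{e:fresh} is that it holds for every $B$, we define the minimax excess risk as
\begin{align*}
\calR=\sup_{B>0}\ \inf_{\text{students}}\ \sup_{\text{instances}}\ \bbE\sbr{L(\hw)-L(\w^*)} .
\end{align*}
In the linear model, the first supremum also ranges over $\ell$.

\begin{thm}\label{thm:main}
Let $n\ge2$, $d\ge1$, $H,S>0$ and $L^*\ge0$, and put $\kappa=\sqrt{nL^*/(HS^2)}$. In both models,
\begin{align*}
\calR=\Theta\rbr{\frac{HS^2}{n}\rbr{\kappa+\min\cbr{\sqrt d+(\kappa^2d)^{1/3},\ M}}} .
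\end{align*}
\end{thm}

The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\begin{rmk}
In this notation the rate~\eqref{e:fresh} is $\Theta\big(\frac{HS^2}{n}(1+\kappa)\big)$. When the cap $M$ is inactive, the rate of Theorem~\ref{thm:main} reads
\begin{align*}
\frac{HS^2\sqrt d}{n}+\rbr{\frac{H^2S^4L^*d}{n^2}}^{1/3}+\sqrt{\frac{HS^2L^*}{n}} .
\end{align*}
The three terms dominate for $\kappa\le d^{1/4}$, for $d^{1/4}\le\kappa\le d$, and for $\kappa\ge d$ respectively. Reuse is therefore most costly in the optimistic regime, and costs only a constant factor in the last one.
\end{rmk}

\begin{rmk}
Condition~\eqref{e:agree} cannot be relaxed to $\bbE\norm{\hv-\w^*}^2\le S^2$. Take $d=1$, the square loss, $x$ uniform on $\{0,1\}$ and $y=w^*x$, with $w^*=\pm2^{n/2}S$. The minimum-norm least squares teacher equals $w^*$ unless all inputs are zero, in which case it equals $0$. Its mean squared error is thus $S^2$. When all inputs are zero the student has no information about the sign, so its expected excess risk is at least $S^2/4$ for one of the two signs, whatever $n$ is.
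\end{rmk}

\section{Analysis for distillation: upper bounds}
\label{sec:upper}

Following \citet{Carmon23}, we separate the loss into its linear part at $\w^*$ and a non-negative remainder. Let
\begin{align*}
D(\w;\xi)=f(\w;\xi)-f(\w^*;\xi)-\nabla f(\w^*;\xi)^\top(\w-\w^*),
\end{align*}
and put $D(\w)=\bbE D(\w;\xi)$ and $\bmu=\bbE\nabla f(\w^*;\xi)$. Each $D(\cdot;\xi)$ is non-negative and $H$-smooth, and
\begin{align}\label{e:split}
L(\w)-L(\w^*)=\bmu^\top(\w-\w^*)+D(\w).
\end{align}
Optimality of $\w^*$ gives $\bmu^\top(\w-\w^*)\ge0$ on $\calC$. By~\eqref{e:self}, the sum $\bzeta_t=\sum_{i\le t}(\nabla f(\w^*;\xi_i)-\bmu)$ satisfies $\bbE\norm{\bzeta_t}^2\le2tHL^*$.

For a center $\cc\in\bbR^d$ and a weight $\gamma\ge H$, consider regularized ERM on the first $t$ examples:
\begin{align}\label{e:rerm}
\w_t(\cc)=\argmin_{\w\in\calC}\ F_t(\w),\qquad F_t(\w)=\sum_{i=1}^tf(\w;\xi_i)+\frac\gamma2\norm{\w-\cc}^2 .
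\end{align}
The student of \citet{Wang19} has the form $\w_n(\hv)$. The next lemma is deterministic, so it remains valid when $\cc$ depends on the sample.

\begin{lem}\label{lem:path}
For all centers $\cc,\cc'$ and all $t\ge1$, writing $\w_t=\w_t(\cc)$, we have
\begin{gather}
\norm{\w_t(\cc)-\w_t(\cc')}\le\norm{\cc-\cc'},\label{e:nonexp}\\
\sum_{i\le t}D(\w_t;\xi_i)+t\bmu^\top(\w_t-\w^*)+\frac\gamma4\norm{\w_t-\w^*}^2\le\frac\gamma2\norm{\cc-\w^*}^2+\frac{\norm{\bzeta_t}^2}{\gamma},\label{e:basic}\\
D(\w_{t-1};\xi_t)\le6D(\w_t;\xi_t)+\frac{4H}{\gamma}f(\w^*;\xi_t).\label{e:step}
\end{gather}
\end{lem}
\begin{proof}
The map $\cc\mapsto\w_t(\cc)$ is the proximal map of a closed convex function, which gives~\eqref{e:nonexp}.

Strong convexity gives $F_t(\w_t)+\frac\gamma2\norm{\w_t-\w^*}^2\le F_t(\w^*)$. Drop the non-negative regularizer in $F_t(\w_t)$, and substitute
\begin{align*}
\sum_{i\le t}\sbr{f(\w_t;\xi_i)-f(\w^*;\xi_i)}=\sum_{i\le t}D(\w_t;\xi_i)+(t\bmu+\bzeta_t)^\top(\w_t-\w^*).
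\end{align*}
Then~\eqref{e:basic} follows from $|\bzeta_t^\top(\w_t-\w^*)|\le\norm{\bzeta_t}^2/\gamma+\frac\gamma4\norm{\w_t-\w^*}^2$.

Adding the optimality conditions of $\w_{t-1}$ and $\w_t$, we get
\begin{align*}
\nabla f(\w_t;\xi_t)^\top(\w_{t-1}-\w_t)
&\ge\rbr{\nabla F_{t-1}(\w_t)-\nabla F_{t-1}(\w_{t-1})}^\top(\w_t-\w_{t-1})\\
&\ge\gamma\norm{\w_t-\w_{t-1}}^2 .
\end{align*}
Since $\nabla f(\w_t;\xi_t)=\nabla f(\w^*;\xi_t)+\nabla D(\w_t;\xi_t)$, this and~\eqref{e:self} imply
\begin{align*}
\gamma^2\norm{\w_t-\w_{t-1}}^2\le\norm{\nabla f(\w_t;\xi_t)}^2\le4Hf(\w^*;\xi_t)+4HD(\w_t;\xi_t).
\end{align*}
Applying~\eqref{e:double} to $D(\cdot;\xi_t)$ and using $\gamma\ge H$ yields~\eqref{e:step}.
\end{proof}

We will compare the run from the actual center with a run from an imaginary center that has not seen the sample. Say that two random centers $\cc,\cc_0$ are \emph{$(r,\rho)$-coupled} if $\cc_0$ is independent of the sample and
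\begin{align*}
\norm{\cc-\cc_0}\le r\ \text{ a.s.},\qquad \bbE\norm{\cc-\w^*}^2\le\rho^2,\qquad \bbE\norm{\cc_0-\w^*}^2\le\rho^2 .
\end{align*}
Given $r,\rho>0$, we always set
\begin{align}\label{e:params}
\gamma=H+\frac{\sqrt{nHL^*}}{\rho},\qquad
\eta=\frac{\gamma\rho^2}{n}+\frac{2HL^*}{\gamma}\le\frac{H\rho^2}{n}+3\rho\sqrt{\frac{HL^*}{n}},
\end{align}
and we define a truncated remainder with values in $[0,1]$:
\begin{align}\label{e:psi}
b=2Hr^2,\qquad\psi(\w;\xi)=\min\cbr{D(\w;\xi)/b,\ 1}.
\end{align}
Write $\Psi(\w)=\bbE\psi(\w;\xi)$ and $\hat\Psi_t(\w)=\frac1t\sum_{i\le t}\psi(\w;\xi_i)$. The next lemma shows that overfitting is confined to this truncated part. It is essential that the truncation level depends on $r$, which will be much smaller than $\rho$.

\begin{lem}\label{lem:trunc}
Let $\cc,\cc_0$ be $(r,\rho)$-coupled, and let $\w_t=\w_t(\cc)$. For $n/2\le t\le n$,
\begin{align*}
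b\,\bbE\hat\Psi_t(\w_t)\le\eta\qquad\text{and}\qquad
\bbE\sbr{L(\w_t)-L(\w^*)}\le33\eta+b\,\bbE\Psi(\w_t).
\end{align*}
\end{lem}
\begin{proof}
Add an example $\xi_{n+1}$ that is independent of everything else. The three terms on the left of~\eqref{e:basic} are non-negative. Dividing by $t$ and taking expectations, we obtain for $n/2\le t\le n+1$ that
\begin{align}\label{e:train}
\bbE\,\frac1t\sum_{i\le t}D(\w_t;\xi_i)\le\eta,\qquad \bbE\,\bmu^\top(\w_t-\w^*)\le\eta .
\end{align}
This proves the first claim. The bounds~\eqref{e:train} also hold for $\w_t^0=\w_t(\cc_0)$. Now $\cc_0$ is independent of the examples, and $\w^0_{t+1}$ is symmetric in the first $t+1$ of them. Hence~\eqref{e:step} and~\eqref{e:train} give
\begin{align*}
\bbE D(\w_t^0)=\bbE D(\w_t^0;\xi_{t+1})\le6\,\bbE D(\w^0_{t+1};\xi_{t+1})+\frac{4HL^*}{\gamma}\le8\eta .
\end{align*}
By~\eqref{e:nonexp} and~\eqref{e:double}, every $\xi$ satisfies $D(\w_t;\xi)\le2D(\w_t^0;\xi)+b/2$. If $D(\w_t;\xi)\ge b$, this forces $D(\w_t;\xi)\le4D(\w_t^0;\xi)$. So in all cases
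\begin{align*}
D(\w_t;\xi)\le b\,\psi(\w_t;\xi)+4D(\w_t^0;\xi).
\end{align*}
Averaging gives $\bbE D(\w_t)\le b\,\bbE\Psi(\w_t)+32\eta$. We conclude with~\eqref{e:split} and~\eqref{e:train}.
\end{proof}

\subsection{Distilling from a perturbed teacher}

Let $m=\lceil n/2\rceil$, and define the average over prefixes
\begin{align}\label{e:avg}
\bar\w(\cc)=\frac1{n-m}\sum_{t=m}^{n-1}\w_t(\cc).
\end{align}
Averaging gives access to exponential moments, through the pair of forward and reverse martingales used by \citet{AdenAli23}.

\begin{lem}\label{lem:info}
Let $\cc,\cc_0$ be $(r,\rho)$-coupled. Let $Q_\Xi$ be the law of $\cc$ given the sample and $Q$ the law of $\cc_0$, and suppose that $\bbE\,\KL(Q_\Xi\|Q)\le k/2$. Then
\begin{align*}
\bbE\sbr{L(\bar\w(\cc))-L(\w^*)}\le61\eta+\frac{42Hr^2k}{n}.
\end{align*}
\end{lem}
\begin{proof}
All sums run over $m<t\le n$. By convexity of the exponential, a random variable $Y\in[0,1]$ satisfies $\bbE e^{-Y}\le e^{-\bbE Y/2}$ and $\bbE e^{Y}\le e^{2\bbE Y}$.

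First fix a deterministic center, and consider
\begin{align*}
X_1=\sum_t\sbr{\tfrac12\Psi(\w_{t-1})-\psi(\w_{t-1};\xi_t)},\qquad
X_2=\sum_t\sbr{\psi(\w_t;\xi_t)-2\hat\Psi_t(\w_t)}.
\end{align*}
Given $\xi_1,\dots,\xi_{t-1}$, the variable $\psi(\w_{t-1};\xi_t)$ has mean $\Psi(\w_{t-1})$. Iterated conditioning gives $\bbE e^{X_1}\le1$.

For $X_2$, let $\calF_t$ be generated by the multiset $\{\xi_1,\dots,\xi_t\}$ and by $\xi_{t+1},\dots,\xi_n$, so that $\calF_n\subset\calF_{n-1}\subset\cdots$. The point $\w_t$ is $\calF_t$-measurable, and given $\calF_t$ the example $\xi_t$ is uniform on that multiset. Thus $\psi(\w_t;\xi_t)$ has conditional mean $\hat\Psi_t(\w_t)$. The $t$-th summand of $X_2$ is $\calF_{t-1}$-measurable, so iterated conditioning gives $\bbE e^{X_2}\le1$.

For the random center $\cc$, inequality~\eqref{e:dv} now gives $\bbE X_1\le k/2$ and $\bbE X_2\le k/2$. To connect these, note that~\eqref{e:step} survives truncation:
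\begin{align*}
\psi(\w_{t-1};\xi_t)\le6\psi(\w_t;\xi_t)+\frac{4H}{\gamma b}f(\w^*;\xi_t).
\end{align*}
Indeed, this is trivial if $\psi(\w_t;\xi_t)=1$ and follows from~\eqref{e:step} otherwise. The last term has expectation at most $2\eta/b$. Therefore
\begin{align*}
\bbE\sum_t\Psi(\w_{t-1})
&\le2\,\bbE\sum_t\psi(\w_{t-1};\xi_t)+k\\
&\le12\,\bbE\sum_t\psi(\w_t;\xi_t)+\frac{4(n-m)\eta}{b}+k\\
&\le24\,\bbE\sum_t\hat\Psi_t(\w_t)+\frac{4(n-m)\eta}{b}+7k
\ \le\ \frac{28(n-m)\eta}{b}+7k,
\end{align*}
where the last step is the first claim of Lemma~\ref{lem:trunc}. By its second claim and the convexity of $L$, the expected excess risk of $\bar\w(\cc)$ is at most $61\eta+7bk/(n-m)$. Finally, $n-m\ge n/3$.
\end{proof}

\begin{thm}\label{thm:noisy}
Let $k=\sqrt d+(\kappa^2d)^{1/3}$. Draw $\g\sim N(\0,\I)$ independently of $(\Xi,\hv)$, and compute
\begin{align*}
\hw=\bar\w\rbr{\hv+\frac{S}{\sqrt k}\,\g},
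\end{align*}
with $\gamma$ given by~\eqref{e:params} for $\rho=S\sqrt{1+d/k}$. Then
\begin{align*}
\bbE\sbr{L(\hw)-L(\w^*)}\le\frac{HS^2}{n}\rbr{183\,\kappa+347\,k}.
\end{align*}
\end{thm}
\begin{proof}
The centers $\cc=\hv+S\g/\sqrt k$ and $\cc_0=\w^*+S\g/\sqrt k$ are $(S,\rho)$-coupled. Given the sample, the law of $\cc$ is a mixture of Gaussians with covariance $(S^2/k)\I$ and means within $S$ of $\w^*$. Hence $\KL(Q_\Xi\|Q)\le k/2$. Lemma~\ref{lem:info} and~\eqref{e:params} bound the expected excess risk by
\begin{align}\label{e:tradeoff}
\frac{HS^2}{n}\rbr{61\Big(1+\frac dk\Big)+183\,\kappa\sqrt{1+\frac dk}+42k}.
\end{align}
Our choice of $k$ ensures that $1\le k$, $d/k\le k$ and $\kappa\sqrt{d/k}\le k$.
\end{proof}

\begin{rmk}
Let $L^*=0$, so that the noise has norm about $\rho\approx d^{1/4}S$. Added to the student's output, such noise could cost $H\rho^2$. Added before training, it costs only $H\rho^2/n$. Also, applying~\eqref{e:dv} to losses of size $H\rho^2$ would cost $H\rho^2k/n\ge HS^2d/n$ for every choice of $k$. The gain from $d$ to $\sqrt d$ comes from Lemma~\ref{lem:trunc}, which lets us pay for information at the smaller scale $HS^2$. Randomness itself is not needed: by convexity, the mean of $\hw$ over $\g$ obeys the same bound.
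\end{rmk}

\subsection{Distilling from the teacher as it is}

When the cap $M$ in Theorem~\ref{thm:main} is active, no perturbation is necessary.

\begin{thm}\label{thm:plain}
Let $\hw=\w_n(\hv)$, with $\gamma=H+\sqrt{nHL^*}/S$. In both models,
\begin{align*}
\bbE\sbr{L(\hw)-L(\w^*)}=\calO\rbr{\frac{HS^2}{n}(\kappa+M)}.
\end{align*}
\end{thm}
\begin{proof}
The centers $\hv$ and $\w^*$ are $(S,S)$-coupled, with $\eta\le HS^2(1+3\kappa)/n$. By Lemma~\ref{lem:trunc}, it suffices to bound $b\,\bbE\Psi(\hw)$. In the general model, we use $b\Psi\le b=2HS^2$.

In the linear model, \eqref{e:basic} gives $\bbE\norm{\hw-\w^*}^2\le2S^2+8nHL^*/\gamma^2\le10S^2$. Lemma~\ref{lem:linear} in the appendix and the first claim of Lemma~\ref{lem:trunc} then yield $b\,\bbE\Psi(\hw)\le96\eta+408\,b\log(8n+2)/n$.
\end{proof}

Choosing whichever of Theorems~\ref{thm:noisy} and~\ref{thm:plain} has the smaller bound proves the upper bound in Theorem~\ref{thm:main}.

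\section{Analysis for distillation: lower bounds}
\label{sec:lower}

Replacing $f(\w;\xi)$ by $HS^2f(\w/S;\xi)$ shows that it is enough to treat $H=S=1$. Then $L^*=\kappa^2/n$. In the linear model we also normalize $R=\beta=1$, and we use the single loss $\ell(a,y)=\frac12(a-y)_+^2$.

The hard instances contain many halfspace constraints, one of which is missed by the sample, as in \citet{Shalev09} and \citet{Feldman16}. The teacher violates the missing constraint. This defeats a student that trusts the teacher, but every constraint holds at the origin, so a student could escape by shrinking. We therefore place $\w^*$ far from the origin and add a rare example that penalizes shrinking. A symmetry argument shows that there is no other escape.

\subsection{A hidden constraint}

Fix parameters $k$ and $\rho$ with
\begin{align}\label{e:range}
10\le k\le M/4,\qquad \rho\ge1,\qquad 400k\rho^2\le d .
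\end{align}
Let $N=\lceil e^k\rceil$ and $p=k/(2n)\le1/8$. Draw $\w^*$ uniformly from the sphere of radius $\rho$ and $\uu_1,\dots,\uu_N$ uniformly from the unit sphere, all independently. These vectors determine the following distribution of examples.
\begin{itemize}
\item With probability $\frac1{8n}$, the example is the \emph{anchor}
\begin{align}\label{e:anchor}
f(\w)=\tfrac12\rbr{4\kappa+h(\w)}_+^2,\qquad\text{where}\quad h(\w)=\rho-\w^\top\w^*/\rho .
\end{align}
\item Otherwise, it is the \emph{constraint example} $f(\w)=\frac12\dist(\w,\calP_A)^2$, where $\calP_A=\{\w:\uu_i^\top\w\le\frac14\text{ for all }i\in A\}$ and $A\subset\{1,\dots,N\}$ is random.
\end{itemize}
All of these functions are non-negative, convex and $1$-smooth.

In the general model, $A$ contains each index independently with probability $p$. In the linear model, $A=\{i\}$ with probability $p$ for each $i$, and $A=\emptyset$ otherwise. This is possible because $k\le\frac14\log n$ implies $Np\le n^{1/4}\log n/(4n)\le\frac12n^{-1/2}$. The examples are then given by the pairs $(\x,y)=(-\w^*/\rho,\,-\rho-4\kappa)$, $(\uu_i,\frac14)$ and $(\0,0)$.

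To generate the sample, draw the types of the $n$ examples and, independently, sets $A_1,\dots,A_n$. Let $\calE_0$ be the event that there is no anchor and that some index lies in none of the $A_t$. On $\calE_0$, let $J$ be the smallest such index. The teacher is
\begin{align*}
\hv=\w^*+\uu_J\ \text{ on }\calE_0,\qquad \hv=\w^*\ \text{ otherwise}.
\end{align*}

Let $\calG$ be the event that $|\uu_i^\top\w^*|\le\frac18$ for all $i$ and $|\uu_i^\top\uu_j|\le\frac18$ for all $i\ne j$. On $\calG$, every constraint example vanishes at $\w^*$, and $L(\w^*)=\kappa^2/n=L^*$. Moreover $\w^*$ minimizes the anchor over the ball of radius $\rho$, and over $\bbR^d$ if $\kappa=0$. So every choice of vectors in $\calG$ gives a valid instance for $B=\rho$, and for every $B\ge\rho$ if $\kappa=0$. When $\kappa=0$, the teacher also has zero training loss on $\calG$, since $\uu_i^\top(\w^*+\uu_J)\le\frac14$ for $i\ne J$.

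\begin{lem}\label{lem:trace}
Assume~\eqref{e:range}. For any student, write $\hw=\theta\hv+\hw_\perp$ with $\hw_\perp\perp\hv$. There is an event $\calE\subset\calE_0\cap\calG$ of probability at least $0.4$ on which the following hold.
\begin{enumerate}
\item[(i)] If $\theta\ge\frac12$, the constraint examples contribute at least $\frac{k}{131n}$ to $L(\hw)$.
\item[(ii)] If $\theta<\frac12$, then $h(\hw)\ge\frac7{16}\rho$.
\end{enumerate}
\end{lem}
\begin{proof}
A uniform unit vector $\uu$ satisfies $\bbP(|\uu^\top\e_1|>s)\le2e^{-ds^2/2}$~\citep[Lemma~2.2]{Ball97}. The event $\calG$ imposes at most $N^2\le4e^{2k}$ conditions, and each fails with probability at most $2e^{-d/(128\rho^2)}\le2e^{-3k}$. So $\bbP(\calG^c)\le8e^{-k}<0.001$.

The number of indices outside $\bigcup_tA_t$ has mean $N(1-p)^n\ge e^ke^{-4k/7}\ge72$. It is a sum of indicators whose pairwise covariances are non-positive in both models, because $(1-2p)^n\le(1-p)^{2n}$. By Chebyshev's inequality, it vanishes with probability at most $1/72$. Thus $\bbP(\calE_0)\ge1-\frac18-\frac1{72}>0.86$.

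Condition on the types and on $A_1,\dots,A_n$, and suppose that $\calE_0$ holds. Condition also on $(\uu_i)_{i\ne J}$ and on the student's internal randomness. (We do not condition on $\calG$.) The sample is now fixed, while $\w^*$ and $\uu_J$ are still independent and uniform on their spheres. Finally condition on $\hv=\w^*+\uu_J$, which fixes $\hw$. By orthogonal invariance, the conditional law of $\uu_J$ is unchanged by the map that fixes $\hv$ and negates its orthogonal complement. So $\uu_J^\top\hw_\perp\ge0$ with conditional probability at least $\frac12$. The event
\begin{align*}
\calE=\calE_0\cap\{\uu_J^\top\hw_\perp\ge0\}\cap\calG
\end{align*}
therefore has probability at least $0.43-0.001$.

On $\calE$ we have ${\w^*}^\top\hw_\perp=-\uu_J^\top\hw_\perp\le0$, and hence
\begin{align*}
\uu_J^\top\hw\ge\theta\,(1+\uu_J^\top\w^*),\qquad {\w^*}^\top\hw\le\theta\,(\rho^2+\uu_J^\top\w^*).
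\end{align*}
If $\theta\ge\frac12$, the first inequality gives $\uu_J^\top\hw\ge\frac7{16}$. Then $\dist(\hw,\calP_A)\ge\frac3{16}$ whenever $J\in A$, and the constraint examples contribute at least $\frac78\cdot p\cdot\frac12(\frac3{16})^2\ge\frac k{131n}$. If $\theta<\frac12$, the second inequality gives ${\w^*}^\top\hw\le\frac12(\rho^2+\frac18)\le\frac9{16}\rho^2$, which is~(ii).
\end{proof}

\subsection{Consequences for all students, and for students that stay close}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
When $h(\hw)\ge0$, the anchor contributes
\begin{align}\label{e:anchor-excess}
\frac{h(\hw)^2+8\kappa h(\hw)}{16n}
\end{align}
to the excess risk. We begin with a two-point bound. Let $B=\rho=1$, and let $\w^*=\pm\e_1$ with a random sign. The example is the anchor with probability $\frac1{8n}$ and the zero function otherwise, and the teacher is $\0$. With probability at least $\frac78\cdot\frac12$, the sample has no anchor and $h(\hw)\ge1$. So for one of the two signs,
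\begin{align}\label{e:two-point}
\bbE\sbr{L(\hw)-L(\w^*)}\ge\frac{1+\kappa}{40n}.
\end{align}
If $\kappa=0$, this argument applies to every $B\ge1$.

Let $K=\min\{\sqrt d+(\kappa^2d)^{1/3},M\}$. If $K\le400(1+\kappa)$, then~\eqref{e:two-point} suffices. Otherwise set $k=K/4$ and $\rho^2=d/(100K)$. At least one of two cases occurs.
\begin{itemize}
\item If $K\le2\sqrt d$, then $\rho^2\ge K/400>1$.
\item If $K^3\le8\kappa^2d$, then $\kappa\rho\ge K/\sqrt{800}$. Since $\kappa<K/400$, again $\rho>1$.
\end{itemize}
In both cases~\eqref{e:range} holds and $\rho^2+\kappa\rho\ge K/400$.

Take $B=\rho$. On $\calG$, both kinds of example make a non-negative contribution to the excess risk. By Lemma~\ref{lem:trace} and~\eqref{e:anchor-excess}, on $\calE$ we have
\begin{align}\label{e:dilemma}
L(\hw)-L(\w^*)\ge\frac{\min\{k,\ \rho^2+\kappa\rho\}}{131n}\ge\frac{K}{400\cdot131\,n}.
\end{align}
Since $\calE\subset\calG$ and $\bbP(\calE)\ge0.4$, some instance in $\calG$ has expected excess risk $\Omega(K/n)=\Omega((\kappa+K)/n)$.
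\end{proof}

With $\rho^2$ of order $d/k$, the two alternatives in~\eqref{e:dilemma} are the two sides of the tradeoff~\eqref{e:tradeoff}. The construction also tells us how far a good student has to move. We state this in the original units.

\begin{thm}\label{thm:close}
Let $L^*=0$, $r\ge S$ and $B\ge3r$. Suppose that a student satisfies $\norm{\hw-\hv}\le r$ whenever $\hv$ lies in $\calC$ and has zero training loss. In both models, there is an instance on which
\begin{align*}
\bbE\sbr{L(\hw)-L(\w^*)}=\Omega\rbr{\frac{HS^2}{n}\min\cbr{\frac{dS^2}{r^2},\ M}}.
\end{align*}
\end{thm}
\begin{proof}
Normalize $H=S=1$, and set $\rho=2r$ and $k=\min\{M/4,\ d/(1600r^2)\}$. If $k<10$, the claim follows from~\eqref{e:two-point}. Otherwise~\eqref{e:range} holds. On the event $\calE$ of Lemma~\ref{lem:trace}, the teacher has zero training loss and $\norm{\hv}\le\rho+1\le B$. Also $\norm{\hv}^2=\rho^2+1+2\uu_J^\top\w^*\ge\rho^2$. Hence $|\theta-1|\le\norm{\hw-\hv}/\norm{\hv}\le\frac12$, and case~(i) applies.
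\end{proof}

\begin{rmk}
The case $r=S$ covers every student that searches the reduced space $\{\w\in\calC:\norm{\w-\hv}\le S\}$. It also covers ERM regularized toward $\hv$ with any positive weight, and gradient descent started at $\hv$, since neither moves away from a teacher that fits the sample. All of them pay at least $\min\{d,M\}$. When $M\gg\sqrt d$, the optimal rate requires $r=\Omega(d^{1/4}S)$, which is the size of the noise in Theorem~\ref{thm:noisy}.
\end{rmk}

\begin{rmk}
For $d\le\sqrt n$, the linear instances of Lemma~\ref{lem:trace} can be made nearly white. Replace the example $(\0,0)$ by $(\e_j,\rho+1)$ with $j$ uniform. This example carries no information, and its loss vanishes at $\w^*$ and $\hv$, so the proofs are unchanged. The other examples have total probability at most $n^{-1/2}$, and therefore $\frac1{2d}\I\preceq\bbE[\x\x^\top]\preceq\frac2d\I$.
\end{rmk}

\section{Analysis for a teacher with privileged information}
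\label{sec:lupi}

Consider the linear model, and suppose that each example also carries a privileged view $\z\in\bbR^{d_z}$. Assume that $\bbE[\x\x^\top]=\I$ and $\bbE[\z\z^\top]=\I$. The singular values $1\ge\lambda_1\ge\lambda_2\ge\cdots$ of $\T=\bbE[\x\z^\top]$ are the canonical correlations, and we assume $\lambda_1>0$. The map $\vv\mapsto\T\vv$ is the transfer operator $T_{CCA}$ of \citet{Wang19}. Expanding the square gives
\begin{align}\label{e:cca}
\bbE(\w^\top\x-\vv^\top\z)^2=\norm{\w-\T\vv}^2+\rbr{\norm{\vv}^2-\norm{\T\vv}^2}.
\end{align}
So penalizing disagreement with the predictions of $\vv$ is the same as using the center $\T\vv$ in~\eqref{e:rerm}. As in Wang's Theorem~8, we assume that the student can evaluate this penalty. We allow the teacher to be trained on the privileged view of the student's own examples.

\begin{thm}\label{thm:lupi}
Suppose that a deterministic $\vv^*\in\bbR^{d_z}$ satisfies $\bbE({\w^*}^\top\x-{\vv^*}^\top\z)^2\le S_0^2$, and that $\norm{\hv-\vv^*}\le S$ almost surely. Put
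\begin{align*}
r=\lambda_1S,\qquad d_1=\frac{\sum_i\lambda_i^2}{\lambda_1^2},\qquad\kappa_1=\sqrt{\frac{nL^*}{Hr^2}},\qquad k=\sqrt{d_1}+(\kappa_1^2d_1)^{1/3}.
\end{align*}
Draw an independent $\g\sim N(\0,\I_{d_z})$, and compute $\hw=\bar\w\big(\T(\hv+S\g/\sqrt k)\big)$, with $\gamma$ given by~\eqref{e:params} for $\rho^2=(S_0+r)^2+r^2d_1/k$. Then
\begin{align*}
\bbE\sbr{L(\hw)-L(\w^*)}=\calO\rbr{\frac{HS_0^2}{n}+\sqrt{\frac{HS_0^2L^*}{n}}+\frac{Hr^2}{n}(\kappa_1+k)}.
\end{align*}
\end{thm}
\begin{proof}
Let $\cc=\T(\hv+S\g/\sqrt k)$ and $\cc_0=\T(\vv^*+S\g/\sqrt k)$. By~\eqref{e:cca}, $\norm{\w^*-\T\vv^*}\le S_0$. Also $\norm{\cc-\cc_0}\le r$, and $\bbE\|S\T\g/\sqrt k\|^2=r^2d_1/k$. So the two centers are $(r,\rho)$-coupled. As in Theorem~\ref{thm:noisy}, the relevant divergence is at most $k/2$ before $\T$ is applied, and hence also afterwards. Apply Lemma~\ref{lem:info}, and use $1\le k$, $d_1/k\le k$ and $\kappa_1\sqrt{d_1/k}\le k$.
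\end{proof}

\begin{rmk}
For $L^*=0$, the bound is of order $\frac Hn\big(S_0^2+S^2\lambda_1\sqrt{\sum_i\lambda_i^2}\big)$. The fixed disagreement $S_0$ between the views enters as it does in~\eqref{e:fresh}. Only the sample-dependent part of the teacher's error pays for reuse, and it pays through the square root of $\sum_i\lambda_i^2$, the effective dimension of \citet{Kakade07}. We do not claim that this bound is optimal for each spectrum.
\end{rmk}

\section{Related work}
\label{sec:related}

The closest work is that of \citet{Wang19}, whose setting and regularizer we use. \citet{Kuzborskij17} also obtained fast rates by regularizing toward source hypotheses that are fixed before the sample is drawn. \citet{Dao21} counter an overfitting teacher by cross-fitting, which requires control over how the teacher is trained.

\citet{Foster19} analyzed distillation on a shared sample under the assumption that the teacher is stable. Bounds for sample-dependent PAC-Bayes priors likewise rest on privacy, stability or covering conditions on the prior~\citep{Dziugaite18,Awasthi20}. We assume only that the teacher is accurate. We are not aware of earlier minimax results for this problem.

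Without assumptions on the teacher, the available approach was to control all near-minimizers of the empirical risk in a ball around $\w^*$. For linear predictors, the uniform bounds of \citet{Srebro10} lose a factor $\log^3n$ in the fast term and $\log^{1.5}n$ in the slow term, where Theorem~\ref{thm:plain} loses $\log n$ and a constant. For general Lipschitz losses, worst-case ERM needs $\tilde\Theta(d/\epsilon+1/\epsilon^2)$ examples~\citep{Feldman16,Carmon23}; see \citet{Burla26} for recent lower bounds against all ERMs. Those lower bounds concern particular algorithms, and regularization toward a fixed point avoids them. Ours holds for every algorithm, and our upper bound shows that the linear dependence on $d$ is not the true cost.

Gaussian perturbation is a standard tool in information-theoretic generalization bounds, for example in \citet{Neu21}, where it is applied to the output. What we add is the coupling in Lemma~\ref{lem:trunc}, which makes a perturbation much larger than $S$ affordable. Lemma~\ref{lem:trace} is in the spirit of tracing attacks in differential privacy~\citep{Bun14,Dwork15}: an output that is correlated with $\w^*$ must be correlated with the hidden direction as well. Finally, \citet{Ash20} found experimentally that shrinking and perturbing a network trained on part of the data improves generalization when training resumes. In the convex setting, our results show that some large displacement of a sample-dependent starting point is necessary in the worst case, and they determine its size.

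\clearpage
\appendix
\section{Generalization of the truncated remainder for linear predictors}

The following lemma was used in Theorem~\ref{thm:plain}. Its proof encodes a predictor by perceptron updates, as in \citet{Zhang02}. All scales share one budget of updates, in the spirit of the ellipsoid theorem of \citet{Talagrand14}, and this is why only one logarithm appears.

\begin{lem}\label{lem:linear}
In the linear model, let $r>0$ and define $\psi$ by~\eqref{e:psi}. Any random vector $\hw$, with arbitrary dependence on the sample, satisfies
\begin{align*}
\bbE\Psi(\hw)\le96\,\bbE\hat\Psi_n(\hw)+\rbr{48+\frac{36\,\bbE\norm{\hw-\w^*}^2}{r^2}}\frac{\log(8n+2)}{n}.
\end{align*}
\end{lem}
\begin{proof}
Draw $n$ pairs of independent examples. In each pair, let a fair coin decide which example is used for training and which is held out. Generate $\hw$ from its conditional law given the training sample. Then $n\,\bbE\Psi(\hw)$ is the expected sum of $\psi(\hw;\xi)$ over the held-out examples. We condition on the $2n$ examples.

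Put $\tilde\x=\x/R$ and $\phi(\uu;\xi)=\sqrt{D(\w^*+2r\uu;\xi)/b}$. The remainder $D(\w;\xi)$ is a non-negative $\beta$-smooth function of the scalar $\w^\top\x$. By~\eqref{e:self} in dimension one, $\phi(\uu;\xi)$ is therefore a $1$-Lipschitz function of $\uu^\top\tilde\x$. With $\hat\uu=(\hw-\w^*)/(2r)$, we have $\psi(\hw;\xi)=\min\{\phi(\hat\uu;\xi)^2,1\}$.

We first encode $\hat\uu$. Let $\delta_j=2^{-j}$ and start from $\uu=\0$. In phase $j=1,2,\dots$, as long as one of the $2n$ examples and a sign $s$ satisfy $s\tilde\x^\top(\hat\uu-\uu)>\delta_j$, add $s\delta_j\tilde\x$ to $\uu$. Each such update decreases $\norm{\hat\uu-\uu}^2$ by at least $\delta_j^2$. So the numbers $T_j$ of updates in the phases satisfy $\sum_jT_j\delta_j^2\le\norm{\hat\uu}^2$.

The vector reached at the end of phase $j$ is described by a word $\omega_j$ over $4n+1$ letters: one for each signed example, and one to mark the end of a phase. Its length is $|\omega_j|=j+T_1+\dots+T_j$, and so
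\begin{align}\label{e:length}
\sum_{j\ge1}\delta_j^2|\omega_j|\le\frac49+\frac43\norm{\hat\uu}^2 .
\end{align}

Next we take a union bound over words. Any word $\omega$ that ends with its $j$-th end mark describes a vector $\uu_\omega$. Let $I_\omega$ be the set of those of the $2n$ examples with $\phi(\uu_\omega;\xi)>2\delta_j$. This set does not depend on the coins. Let $a_\omega$ and $a'_\omega$ count its held-out and training examples. Each pair contributes to $\bbE e^{(a_\omega-2a'_\omega)/3}$ a factor of $1$, $e^{-1/3}$ or $\frac12(e^{1/3}+e^{-2/3})$, and each of these is at most $1$. Hence
\begin{align*}
Y=\sup_\omega\cbr{\tfrac13(a_\omega-2a'_\omega)-|\omega|\log(8n+2)}
\end{align*}
satisfies $\bbE e^Y\le\sum_{l\ge1}(4n+1)^l(8n+2)^{-l}=1$, and so $\bbE Y\le0$. For every $j$,
\begin{align}\label{e:counts}
a_{\omega_j}\le2a'_{\omega_j}+3|\omega_j|\log(8n+2)+3Y .
\end{align}

Finally we sum over scales. At the end of phase $j$, all $2n$ examples satisfy $|\phi(\uu_{\omega_j};\xi)-\phi(\hat\uu;\xi)|\le\delta_j$. Thus
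\begin{align*}
\{\xi:\phi(\hat\uu;\xi)>3\delta_j\}\subset I_{\omega_j}\subset\{\xi:\phi(\hat\uu;\xi)>\delta_j\}.
\end{align*}
For any number $\phi\ge0$,
\begin{align*}
\sum_{j\ge1:\,3\delta_j<\phi}\delta_j^2\ge\frac1{36}\min\{\phi^2,1\},\qquad
\sum_{j\ge1:\,\delta_j<\phi}\delta_j^2\le\frac43\min\{\phi^2,1\}.
\end{align*}
Multiplying~\eqref{e:counts} by $\delta_j^2$, summing over $j$ and using~\eqref{e:length}, we obtain
\begin{align*}
\frac1{36}\sum_{\text{held out}}\psi(\hw;\xi)\le\frac83\sum_{\text{training}}\psi(\hw;\xi)+\rbr{\frac43+4\norm{\hat\uu}^2}\log(8n+2)+Y .
\end{align*}
Multiplying by $36/n$ and taking expectations completes the proof.
\end{proof}

\end{document}
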